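# Sequential Barycenter Array Mixtures: Sharp Prior Concentration and Exact Minimax Adaptation under a Mean Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete sequential barycenter array (DSBA) priors generate mixing distributions with a prescribed mean and are known to have large support. We determine how much mass they place near each distribution, and what this implies for the posterior. On a compact interval, a ball of radius $\varepsilon$ in the distance dual to $C^s$ has prior probability at least $\exp(-C\varepsilon^{-1/s})$, for every $s\ge1$ and uniformly over all centers with the prescribed mean. The exponent has the order of the metric entropy, and we prove a matching upper bound at every non-singular center. We then study a location-scale normal mixture on the real line, with DSBA locations and gamma distributed variances. Its posterior contracts at the rate $N^{-\beta/(2\beta+1)}$ over locally $\beta$-Hölder densities, simultaneously for all $\beta>0$, even when the mean is fixed. This rate is exactly minimax. It is free of the logarithmic factor present in the published rates for Dirichlet process and finite mixtures.

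*Keywords:* Adaptation; Mean constraints; Mixture models; Posterior contraction; Small ball probabilities.

## 1 Introduction

Bayesian density estimation is most often based on a mixture
$$f(y\mid G)=\int\kappa(y\mid\theta)\,G(d\theta),$$
where $\kappa$ is a kernel and $G$ is a random discrete probability measure. In regression and hierarchical models, the mean of $f$ must often be fixed or given an elicited distribution. This is hard to arrange for the Dirichlet process and its relatives (Kessler et al., 2015; Gaffi et al., 2025). The sequential barycenter array (SBA) of Hill and Monticino (1998) avoids the difficulty by drawing the mean first, then the conditional means on either side of it, and so on. Jara and Sing-Long (2025) stopped this construction at a random depth and used the resulting DSBA measure as a mixing distribution. They proved that it has full weak and Wasserstein support, and that the induced mixtures have full Hellinger support.

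Support does not tell us how fast a posterior learns. For unconstrained mixtures, rates were obtained by Ghosal and van der Vaart (2007), Kruijer et al. (2010) and Shen et al. (2013). The last two papers show that finite and Dirichlet process mixtures of normals adapt to the smoothness $\beta$ at the rate $N^{-\beta/(2\beta+1)}(\log N)^t$, where $N$ is the sample size and $t>0$. Adaptation without a logarithmic factor has been achieved by priors built from series expansions (see, e.g., Gao and Zhou, 2016; Giordano, 2023; Norets and Stenborg Petterson, 2026). We know of no published result of this kind for a kernel mixture, and of no contraction rate for an SBA prior.

There are two obstacles. The weights of an SBA measure are not free parameters: they are nonlinear functions of the array that also places the atoms. Moreover, the standard argument asks the prior to reproduce $K$ atoms to polynomial accuracy, at a cost of $\exp(-CK\log K)$. An exact rate requires $\exp(-CK)$.

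We make three contributions. First, we show that an SBA prior approximates any distribution to accuracy $K^{-k}$, in a distance of arbitrary order $k$, with probability at least $\exp(-CK)$. Its random fine structure is not forced to be small. Instead, selected subtrees cancel the errors made by the rest of the array. Second, we prove a matching upper bound. Third, we use both bounds to show that a single mean-constrained normal mixture on $\mathbb R$ is exactly rate minimax for every $\beta>0$.

Several ingredients come from earlier work. The martingale behind the array is due to Dubins (1968), and its description by integrated distribution functions to Chacon and Walsh (1976). Wasserstein rates for the truncated array were studied by Bilgin et al. (2025). We use moment matching as in Ghosal and van der Vaart (2001), on adaptive partitions in the spirit of Birman and Solomjak (1967). The posterior analysis follows Ghosal et al. (2000), with tests based on linear estimators as in Giné and Nickl (2011). Excluding parameter values through upper bounds on prior mass is an idea of Castillo (2008) and Rousseau and Szabó (2017).

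Section 2 recalls the SBA construction and states the concentration results. Section 3 introduces the mixture model and gives its contraction rate. Section 4 contains concluding remarks. All proofs are in the Appendix, which starts with the required preliminaries.

## 2 The SBA Construction

### 2.1 Arrays and random arrays

Let $\Theta$ be a compact interval or $\mathbb R$. We index arrays by finite binary words $v$, of length $|v|$, and call the empty word $\emptyset$ the root.

**Definition 1.** An *array* is a family of nodes $\mu_v$ and cells $I_v$ such that $I_\emptyset=\Theta$, $\mu_v$ is an interior point of $I_v$, and
$$I_{v0}=I_v\cap(-\infty,\mu_v],\qquad I_{v1}=I_v\cap(\mu_v,\infty).$$
Its masses and its level $n$ measure are given by $P_\emptyset=1$ and
$$P_{v0}=P_v\,\frac{\mu_{v1}-\mu_v}{\mu_{v1}-\mu_{v0}},\qquad P_{v1}=P_v-P_{v0},\qquad G^{(n)}=\sum_{|v|=n}P_v\,\delta_{\mu_v}.$$

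For $|v|\le n$, the restriction of $G^{(n)}$ to $I_v$ has mass $P_v$ and barycenter $\mu_v$. In particular, $G^{(n)}$ has mean $\mu_\emptyset$. Conversely, the SBA of a measure $T$ with support $\Theta$ is the array in which $\mu_v$ is the barycenter of $T$ on $I_v$. It satisfies $P_v=T(I_v)$.

**Definition 2.** A *DSBA random measure* is $G=G^{(n)}$, where the depth $n$ is random, $\mu_\emptyset\sim H_\emptyset$ independently of $n$, and, given the previous levels, the nodes $\mu_v$ of each level are drawn independently from distributions $H_v$ conditioned on $I_v$.

The choice $H_\emptyset=\delta_m$ fixes the mean at $m$. We write $\Pi$ for the prior and $\langle x\rangle=1+|x|$. We assume that there is a constant $A$ such that:

- **(P1)** $\Pi(n=j)\ge\exp(-Aj^A)$ for every $j\ge1$;
- **(P2)** for $v\ne\emptyset$, $H_v$ has a density $h_v$ on $\Theta$ with $|\log h_v(\theta)|+|(\log h_v)'(\theta)|\le A\langle\theta\rangle^A$.

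Geometric and shifted Poisson depths satisfy (P1). Normal, logistic and Student $t$ distributions satisfy (P2).

When $\Theta$ is compact, let $a_v<b_v$ be the endpoints of $I_v$. The array is then equivalent to its *ratios* $u_v=(\mu_v-a_v)/(b_v-a_v)\in(0,1)$, and $G^{(n)}$ converges to a measure $G(u)$ (Appendix A). The *uniform SBA measure with mean $m$* is the measure $G(u)$ obtained when $\mu_\emptyset=m$ and all other ratios are independent and uniform.

### 2.2 Small ball probabilities

For a signed measure $\nu$ and an integer $j\ge2$, define the iterated integral
$$D_j\nu(x)=\int\frac{(x-\theta)_+^{j-1}}{(j-1)!}\,\nu(d\theta).$$
The next proposition, proved in Appendix B.1, is our main technical result. It needs no regularity of the target.

**Proposition 1.** *For every integer $k\ge2$ there is a constant $C$ with the following property. Let $G_0$ be a probability measure on $[0,1]$ with mean $m\in(0,1)$, let $K\ge2$, and let $0<\tau\le K^{-k}$. With probability at least $\exp\{-CK-C\log^2(1/\tau)\}$, the uniform SBA measure $G$ with mean $m$ satisfies*
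$$\sup_{0\le x\le1}|D_k(G-G_0)(x)|\le CK^{-k},\qquad\max_{2\le j\le k}|D_j(G-G_0)(1)|\le C\tau.$$

In the other direction, a DSBA measure is unlikely to look uniform at a fine scale. Fix a smooth probability density $\psi$ supported in $[-1,1]$, and set $\psi_b=\psi(\cdot/b)/b$. Appendix B.2 proves the following bound.

**Proposition 2.** *There are absolute constants $\eta_0,c_0>0$ with the following property. Let $G$ be a DSBA random measure, and let $W\subset\Theta$ be a bounded interval such that $\sup_Wh_v\le2\inf_Wh_v$ for all $v\neq\emptyset$. Then, for $\gamma>0$ and $0<b\le c_0|W|$,*
$$\Pi\Big(\int_W|\psi_b*G-\gamma|\le\eta_0\gamma|W|\Big)\le\exp(-c_0|W|/b).$$

Let $C^s$ denote the Hölder space of order $s$. For integer $s$ we mean that the derivative of order $s-1$ is Lipschitz. Define
$$\zeta_s(G,G')=\sup\Big\{\int g\,d(G-G'):\|g\|_{C^s[0,1]}\le1\Big\}.$$
The distance $\zeta_1$ is equivalent to the Wasserstein distance $W_1$. The two propositions yield the following theorem, as shown in Appendix B.3.

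**Theorem 1.** *Let $\Theta=[0,1]$ and $s\ge1$, and assume (P1) and (P2).*

*(i) There is $C=C(s,A)$ such that, for every $\varepsilon\in(0,1)$ and every probability measure $G_0$ with mean $m\in(0,1)$,*
$$\Pi\big(\zeta_s(G,G_0)\le C\varepsilon\big)\ge H_\emptyset([m-\varepsilon,m+\varepsilon])\exp(-C\varepsilon^{-1/s}).$$

*(ii) If $G_0$ is not singular with respect to Lebesgue measure, then there is $c>0$ such that $\Pi(\zeta_s(G,G_0)\le\varepsilon)\le\exp(-c\varepsilon^{-1/s})$ for all small $\varepsilon$.*

The usual construction with disjoint bumps gives $\exp(c\varepsilon^{-1/s})$ measures with mean $m$ that are $\varepsilon$-separated in $\zeta_s$. No prior can therefore improve the order of the exponent in (i) uniformly over the centers. One DSBA prior attains this order for all $s$ at once.

## 3 Adaptive SBA mixture models

### 3.1 A location-scale mixture with prescribed mean

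For an even integer $k\ge2$ and $\sigma>0$, let $\Gamma_{k,\sigma}$ be the gamma distribution with shape $k/2$ and scale $2\sigma^2$.

**Definition 3.** The *normal-gamma DSBA mixture* is the random density
$$f(y)=\iint\mathcal N(y\mid\theta,\phi)\,G(d\theta)\,\Gamma_{k,\sigma}(d\phi),\qquad y\in\mathbb R,$$
where:

1. $G$ is a DSBA random measure on $\mathbb R$ that satisfies (P1) and (P2) and is independent of $(k,\sigma)$;
2. $k$ takes every value in $\{2,4,6,\dots\}$ with positive probability;
3. given $k$, the variable $\sigma^{-k/2}-1$ is standard exponential.

The prior does not depend on $N$, and the mean of $f$ is exactly $\mu_\emptyset$. Integrating out $\phi$ gives the finite mixture $f=\kappa_{k,\sigma}*G$, where $\kappa_{k,\sigma}$ has characteristic function $(1+\sigma^2t^2)^{-k/2}$. Thus $\kappa_{k,\sigma}$ is a convolution of $k/2$ Laplace densities, and
$$\mathcal L_{k,\sigma}f=G,\qquad\text{where }\mathcal L_{k,\sigma}=(1-\sigma^2\partial^2)^{k/2}.\tag{1}$$

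### 3.2 Posterior contraction

For $\beta>0$ and $L\ge1$, let $\mathcal F(\beta,L)$ be the set of positive densities $f_0$ on $\mathbb R$ such that, for all $x$,
$$\|\log f_0\|_{C^\beta[x-1,x+1]}\le L\langle x\rangle^L,\qquad f_0(x)\le L\exp(-|x|^{1/L}/L).$$
These conditions are of the type used by Kruijer et al. (2010). We consider two specifications of the mean:

- *Hard constraint:* $H_\emptyset=\delta_m$, and $\mathcal F$ consists of the members of $\mathcal F(\beta,L)$ with mean $m$.
- *Elicited distribution:* $H_\emptyset$ has a density bounded away from zero on compact sets, and $\mathcal F=\mathcal F(\beta,L)$.

Put $\varepsilon_N=N^{-\beta/(2\beta+1)}$. In Appendix C.1 we apply Proposition 1 cell by cell to bound the prior mass of Kullback–Leibler neighborhoods.

**Proposition 3.** *Under either specification there is a constant $C$ such that, for all large $N$ and all $f_0\in\mathcal F$,*
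$$\Pi\Big(\int f_0\log(f_0/f)\le C\varepsilon_N^2\Big)\ge\exp(-CN\varepsilon_N^2).$$

Our main result is proved in Appendix C.2.

**Theorem 2.** *Let $Y_1,\dots,Y_N$ be independent with density $f_0$, and use the prior of Definition 3 with either specification of the mean. For every $\beta>0$, every $L\ge1$ and every sequence $M_N\to\infty$,*
$$\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\,\Pi\big(\|f-f_0\|_1>M_NN^{-\beta/(2\beta+1)}\mid Y_1,\dots,Y_N\big)\longrightarrow0.$$

For large $L$, this is the minimax rate over $\mathcal F$. The classical lower bound (Devroye and Györfi, 1985) applies to a normal density perturbed by disjoint bumps. The bumps can be given zero integral and zero first moment, so the bound also holds under the hard constraint.

The tail of the prior on $\sigma$ does not by itself rule out undersmoothing. If $\sigma$ is too small and $f$ fits the data, however, then (1) forces $G$ to look locally uniform at a very fine scale. Proposition 2 shows that the array penalizes this by the required amount.

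## 4 Concluding remarks

Drawing the mean first has no cost in the rate of density estimation. The DSBA prior spreads its mass as evenly as the metric entropy allows, up to a constant in the exponent, and this leads to exact minimax adaptation.

Theorem 2 uses the gamma law of the variances, which gives the kernel a finite order of smoothness. It does not cover a common Gaussian variance or the discrete scale distributions of Jara and Sing-Long (2025). It also concerns only the $L^1$ distance, which does not control the mean on $\mathbb R$. The asymptotic behavior of the posterior of $\mu_\emptyset$ under a non-degenerate $H_\emptyset$ remains open, as does a multivariate version of Proposition 1.

# Appendix

## A Preliminaries

Constants $c$ and $C$ may change from line to line. The closure of $I_v$ is $\bar I_v$. An *antichain* is a set of words none of which extends another. A *tree* is a finite set of words that contains the ancestors of its members. Its *leaves* are the children of members that are not themselves members. The only leaf of the empty tree is the root.

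We use two classical facts about a compact interval $B$ (Karlin and Studden, 1966).

- **(M1)** Given a finite measure on $B$ and $d$ continuous functions, some measure with at most $d+1$ atoms in $B$ has the same mass and the same integrals of these functions.
- **(M2)** A linear functional on the polynomials of degree at most $r$, which is nonnegative on those that are nonnegative on $B$, is given by a finite measure on $B$.

We allow an arbitrary total mass $P_\emptyset$, and define $W_1$ by duality with 1-Lipschitz functions. If $\nu$ and $\nu'$ are measures on $B$ with equal mass and barycenter, then $D_2(\nu-\nu')$ vanishes outside the interior of $B$ and is bounded by $W_1(\nu,\nu')$.

For compact $\Theta$, set $x_v=\mu_v-\mu_{v0}$, $y_v=\mu_{v1}-\mu_v$, and
$$\Phi_v=P_v\sqrt{(\mu_v-a_v)(b_v-\mu_v)},\qquad\Psi_v=P_v|I_v|\ge2\Phi_v.$$

**Lemma 1.** *For every word $v$:*

*(i) $\Phi_{v0}+\Phi_{v1}\le\Phi_v/2$;*

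*(ii) $\max(\Phi_{v0},\Phi_{v1})\le\Psi_v\{\min(x_v,y_v)/|I_v|\}^{1/2}$;*

*(iii) every measure on $\bar I_v$ with mass $P_v$ and barycenter $\mu_v$ is within $W_1$-distance $\Phi_v$ of $P_v\delta_{\mu_v}$.*

*Proof.* Drop the index from $x_v$ and $y_v$, and put $\alpha=\mu_v-a_v$ and $\alpha'=b_v-\mu_v$. Then
$$\Phi_{v0}=P_v\frac{\sqrt{xy}}{x+y}\sqrt{(\alpha-x)y},\qquad\Phi_{v1}=P_v\frac{\sqrt{xy}}{x+y}\sqrt{x(\alpha'-y)}.$$
The fraction is at most $1/2$, and the last factors add up to at most $\sqrt{\alpha\alpha'}$ by the Cauchy–Schwarz inequality. This proves (i). Part (ii) follows from $y\sqrt x/(x+y)\le\sqrt{\min(x,y)}$ and its symmetric version. For (iii), the variance of the normalized measure is at most $\alpha\alpha'$. $\square$

By Lemma 1, $G^{(n)}$ converges to a measure $G=G(u)$, and
$$W_1(G,G^{(n)})\le2^{-n}\Phi_\emptyset.\tag{A.1}$$
Hence $G(u)$ is continuous in $u$ for the product topology, and a measure with support $\Theta$ is recovered from its own ratios.

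Over the leaves of any tree we have $G=\sum_vG_v$. Here $G_v$ is $P_v$ times the affine image on $\bar I_v$ of the measure generated by the ratios at and below $v$. Changing the ratios strictly below $v$ affects only $G_v$, preserves its mass and barycenter, and moves it by at most $2\Phi_v$ in $W_1$.

For a finite set $Z$, define the tree $\mathcal T(Z,\delta)=\{v:\bar I_v\cap Z\ne\emptyset,\ \Phi_v>\delta\}$. Lemma 1(i) gives
$$\#\mathcal T(Z,\delta)\le2\,\#Z\,\{1+\log_2^+(\Phi_\emptyset/\delta)\}.\tag{A.2}$$

**Lemma 2.** *Changing $u_\emptyset$ by $t$ moves $G(u)$ by at most $2\Psi_\emptyset|t|$ in $W_1$. Changing $u_{v0}$ or $u_{v1}$ by $t$ moves $G_v$ by at most $3\Psi_v|t|$.*

*Proof.* By scaling, take $v=\emptyset$, $\Theta=[0,1]$ and $P_\emptyset=1$. Then $x=(1-u_0)u_\emptyset$ and $y=u_1(1-u_\emptyset)$, and the left part has weight $p=y/(x+y)$. The two normalized parts have ordered supports, so their $W_1$-distance is $x+y$. Differentiation shows that $(x+y)|\partial p|\le1$ for the partial derivative in each of $u_\emptyset$, $u_0$ and $u_1$. The change of weights therefore contributes at most $|t|$.

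Changing $u_\emptyset$ also moves the points of both parts by at most $|t|$, which proves the first claim. By that claim, changing $u_0$ or $u_1$ moves the corresponding part by at most $2|t|$. $\square$

**Lemma 3.** *There are absolute constants $\eta_1,C_1>0$ with the following property. Let $G$ be either a level $n$ measure or a measure whose support is a compact $\Theta$, taken with its array. Let $Q$ be a bounded open interval, $\gamma>0$ and $0\le\eta\le\eta_1$. Suppose that $|G(J)-\gamma|J||\le\eta\gamma|Q|$ for every interval $J\subset Q$. Then some word $w$ satisfies*
$$\bar I_w\subset Q,\qquad|I_w|\ge|Q|/5,\qquad|u_w-1/2|\le C_1\eta.$$

*Proof.* Let $J\subset Q$ be an interval with $|J|\ge|Q|/5$. If $\eta_1$ is small, the barycenter of $G$ on $J$ is within $C_1\eta|J|$ of the midpoint, and $G$ restricted to the interior of $J$ is not a point mass. Hence some node splits $J$. Otherwise its interior would lie in one cell at every level, contradicting Lemma 1, or the fact that a level $n$ cell carries a single atom of $G^{(n)}$.

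Let $\mu_v$ be the node of least depth in $Q=(z',z)$. Suppose that $z-\mu_v\ge|Q|/2$, the other case being symmetric. Let $\mu_{v'}$ be the node of least depth in $(\mu_v,z)$. The cell $I_{v'}$ contains $(\mu_v,z)$ and has left endpoint $\mu_v$. Its barycenter is therefore at least that of $(\mu_v,z)$, which gives $\mu_{v'}-\mu_v\ge|Q|/5$. Take $w=v'0$. $\square$

**Lemma 4.** *For $k\ge3$ there are $\eta_k,c>0$ with the following property. Let $|m-1/2|\le\eta_k$, and let $G$ be the uniform SBA measure on $[0,1]$ with mean $m$. Let $G^m$ have root ratio $m$ and all other ratios $1/2$, and put*
$$\xi=\Big(\int_0^1x^jD_2(G-G^m)(x)\,dx\Big)_{j=0}^{k-3}.$$
*Then $\mathbb P(|\xi-z|\le t)\ge ct^{k-2}$ whenever $|z|\le\eta_k$ and $0<t\le1$.*

*Proof.* Let $F(u)\in\mathbb R^{k-2}$ have entries $\int\theta^{j+2}dG(u)/\{(j+1)(j+2)\}$. Integrating by parts twice shows that $\xi$ is the difference of the values of $F$ at $G$ and $G^m$.

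For each $n$, $F$ is a rational function of the ratios of depth at most $n$ and of the moments of the normalized pieces $G_v$, $|v|=n$. Thus $F$ is smooth in any finite set of ratios, with derivatives that are continuous in the product topology.

Let $u^*\equiv1/2$, which generates Lebesgue measure. We claim that the vectors $\partial F/\partial u_{v0}(u^*)$ span $\mathbb R^{k-2}$. In the notation of Lemma 2, the variance of $G(u)$ is $xy+pV_0+(1-p)V_1$, where $V_0$ and $V_1$ are the variances of the two parts. At $u^*$ we have $V_0=V_1$, and $\partial V_0/\partial u_0=0$ by reflection. The derivative of the variance in $u_0$ is therefore $-1/8$. By scaling, for every polynomial $g$,
$$\frac{\partial}{\partial u_{v0}}\int g\,dG(u)\Big|_{u^*}=-\frac1{16}\,g''(a_v)\,8^{-|v|}+O(16^{-|v|}).$$
This vanishes for all $v$ only if $g''=0$, which proves the claim.

Choose a set $V$ of $k-2$ non-root words for which $\partial F/\partial u_V(u^*)$ is invertible. The inverse function theorem with parameters gives a product neighborhood of $u^*$ for the remaining ratios, and a ball for $u_V$, with two properties. Uniformly over that neighborhood, $u_V\mapsto F(u)$ is Lipschitz on the ball, and the image of the concentric ball of half the radius contains a fixed ball around $F(u^*)$.

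For small $\eta_k$, the values of $u_V$ with $|\xi-z|\le t$ then contain a ball of radius $ct$. The product neighborhood restricts finitely many ratios, so it has positive probability. $\square$

## B Proofs for the Results of Section 2

### B.1 Proof of Proposition 1

Put $r=k-1$. All constants depend only on $k$. Rescale so that $\Theta=[0,K]$ and the total mass is $K$. This multiplies $D_j$ by $K^j$, so it suffices to obtain
$$\sup_{[0,K]}|D_k(G-G_0)|\le C,\qquad\max_{2\le j\le k}|D_j(G-G_0)(K)|\le C\tau.\tag{B.1}$$

**Step 1: blocks.** For a finite measure $\nu$, let
$$E(\nu)=\min\Big\{\int|q|\,d\nu:\ q(\theta)=\prod_{j=1}^r(\theta-z_j),\ z_j\in[0,K]\Big\}.$$
Let $q$ attain the minimum, and let $B$ be a closed interval that carries $\nu$. By (M1), some $\nu'$ with at most $C$ atoms in $B$ has the same moments of orders $0,\dots,r$ and the same integral of $|q|$. The function $\theta\mapsto(x-\theta)_+^r/r!$ has a 1-Lipschitz derivative of order $r-1$. It therefore differs from its Hermite interpolant at the roots of $q$ by at most $|q|$. Hence
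$$|D_k(\nu'-\nu)|\le2E(\nu)\,1_{\operatorname{int}B}.\tag{B.2}$$

Write $G_0$ as the image of Lebesgue measure on $[0,K]$ under its quantile function. The value of $E$ at the image of a subinterval is Lipschitz in the endpoints. Cutting from left to right, we obtain
$$G_0=\nu_1+\dots+\nu_J+\nu_*,\qquad E(\nu_i)=1,\quad E(\nu_*)<1.$$

Suppose first that $J=0$, and return to the original scale for this paragraph. Let $Z$ be the set of atoms of $\nu_*'$. Put $T=(1-\tau)\nu_*'+\tau V$, where $V$ is a probability measure with support $[0,1]$ and mean $m$. By (A.2), the tree $\mathcal T(Z,\tau^2)$ of $T$ has at most $C\log(1/\tau)$ members. Its leaves that meet $Z$ have $\Phi_v\le\tau^2$, and the others have total mass at most $\tau$. With probability at least $\exp\{-C\log^2(1/\tau)\}$, the ratios at all children of members are within $\tau^2$ of those of $T$. Lemmas 1 and 2 then give $W_1(G,\nu_*')\le C\tau$. Together with (B.2), this proves the proposition in this case.

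From now on $J\ge1$. There are consecutive closed intervals $B_1,\dots,B_J$, with disjoint interiors and union $[0,K]$, such that $B_i$ carries $\nu_i$ and $B_J$ also carries $\nu_*$. Let $\ell_i=|B_i|$, let $M_i$ be the mass of $\nu_i$, and put $S_i=1+\ell_i+M_i$. Since $1=E(\nu_i)\le M_i\ell_i^r$, we have
$$S_i\ge2,\qquad\ell_i\ge1/S_i,\qquad\sum_iS_i\le4K.\tag{B.3}$$

**Step 2: a target with a uniform part in every block.** Let $z\in\mathbb C$, and let $z^*$ be the nearest point of $B_i$. For $\theta,y\in B_i$ we have $|\theta-z|\ge|\theta-z^*|$ and $|y-z|\le|\theta-z|+\ell_i$. It follows that
$$|\theta-z|\ge|y-z|\,\frac{|\theta-z^*|}{2\ell_i}.$$
Let $p$ be a polynomial of degree at most $r$. Apply this inequality to each root of $p$. If there are fewer than $r$ roots, insert further factors $|\theta-z^*|/(2\ell_i)\le1$ with $z^*\in B_i$. Since $E(\nu_i)=1$, we get
$$\int|p|\,d\nu_i\ge(2\ell_i)^{-r}\sup_{B_i}|p|.$$

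Thus (M2) applies to $p\mapsto\int p\,d\nu_i-(2\ell_i)^{-r}\ell_i^{-1}\int_{B_i}p$. Using (M1) as well, we find a measure $\nu_i''$ on $B_i$ with the same moments of orders $0,\dots,r$ as $\nu_i$. It consists of the constant density $(2\ell_i)^{-r}\ell_i^{-1}$ and at most $C$ atoms. Put $\alpha_i=1/(M_i\ell_i^r)\le1$ and
$$T=\nu_*'+\sum_i\{(1-\alpha_i)\nu_i'+\alpha_i\nu_i''\}.$$
The function $\alpha_iD_k(\nu_i''-\nu_i)$ is bounded by one and vanishes outside the interior of $B_i$. By (B.2), $|D_k(T-G_0)|\le C$. Moreover, $T$ and $G_0$ have the same moments up to order $r$. It therefore suffices to prove (B.1) with $T$ in place of $G_0$.

Apart from its atoms, $T$ has the constant density $\rho_i=2^{-r}M_i^{-1}\ell_i^{-2r-1}$ on $B_i$, and
$$\rho_i\ell_i^k\le1,\qquad\rho_i\ell_i^2\ge S_i^{-C}.\tag{B.4}$$
In the rest of the proof, $I_v$, $P_v$, $\Phi_v$ and $\Psi_v$ refer to the SBA of $T$.

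Let $Z$ consist of the atoms of $T$ and the endpoints of the blocks. Each block contains at most $C$ points of $Z$. Apply Lemma 3, with $\eta=0$, to the longest component of $B_i\setminus Z$. This gives a word $w_i$ such that $\bar I_{w_i}\subset B_i\setminus Z$ and $|I_{w_i}|\ge c\ell_i$. On this cell $T$ is uniform, so all ratios at and below $w_i$ equal $1/2$, and $\Phi_{w_i}\asymp\rho_i\ell_i^2$.

**Step 3: counting the relevant nodes.** For a constant $c_1\in(0,1)$, to be fixed in Step 5, put
$$\omega_i=c_1\Phi_{w_i},\qquad\omega_v=\min\{\omega_i:B_i\cap\bar I_v\ne\emptyset\},\qquad R_v=\Psi_v/\omega_v.$$
Call $v$ *active* if $\Phi_v>\omega_v$. From parent to child, $\omega_v/\Phi_v$ at least doubles and $R_v$ does not increase. The active words therefore form a tree, which contains every $w_i$. They satisfy $R_v\ge2$, and along any path of active words
$$\sum_v1/R_v\le1.\tag{B.5}$$
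We claim that
$$\sum_{v\text{ active}}\log R_v\le CK.\tag{B.6}$$

Let $s_v=\max\{S_i:B_i\cap\bar I_v\ne\emptyset\}$, so that $\omega_v\ge s_v^{-C}$ by (B.4). For $j\ge1$, let $\mathcal G_j$ be the set of active words with $2^j\le\max(\Psi_v,s_v)<2^{j+1}$. On $\mathcal G_j$ we have $\log R_v\le Cj$ and $2^{-Cj}\le\Phi_v\le2^j$. Grouping words by the dyadic size of $\Phi_v$ and using Lemma 1(i), we see that $\mathcal G_j$ is a union of at most $Cj$ antichains.

Fix one of these antichains. The Cauchy–Schwarz inequality gives $\sum\Psi_v^{1/2}\le K$, so at most $K2^{-j/2}$ of its members have $\Psi_v\ge2^j$. Each remaining member meets a block with $S_i\ge2^j$. By (B.3), there are at most $4K2^{-j}$ such blocks.

A given block $B_i$ meets at most $C$ members of the antichain. Indeed, at most two of the closed cells contain a given point of $Z$. Any other member meeting $B_i$ lies in $B_i\setminus Z$, where being active means $|I_v|^2>c_1|I_{w_i}|^2$.

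The sum in (B.6) is thus at most $CK\sum_jj^22^{-j/2}$, which proves the claim.

**Step 4: placing the upper part of the array.** Let $\mathcal A$ be the tree of active words with the $w_i$ and their descendants removed. Its leaves are the $w_i$ and some inactive words. For a small constant $c_2$, let $\mathcal E$ be the following event: for every $v\in\mathcal A$, the random ratios at $v0$ and $v1$ are within $c_2R_v^{-3}$ of those of $T$. By (B.6), $\mathbb P(\mathcal E)\ge e^{-CK}$. Assume that $\mathcal E$ occurs.

Let $\widetilde G$ be generated by the random ratios, except that those strictly below the $w_i$ are set to $1/2$. Put $e=D_2(\widetilde G-T)$. To pass from $T$ to $\widetilde G$, first change the ratios strictly below the inactive leaves. Then change the ratios at the children of members of $\mathcal A$, deepest first. In this order, each change takes place in a cell that still has its original position and mass.

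An inactive leaf $v$ contributes at most $2\omega_v$ to $|e|$. By Lemma 2, a member $v$ of $\mathcal A$ contributes at most $6c_2\omega_v/R_v$. Each contribution vanishes outside the interior of $I_v$. For $c_2\le1/6$, (B.5) gives
$$|e|\le3\omega_i\quad\text{on }B_i.\tag{B.7}$$

Let $I_i'$ and $P_i'$ be the cell and mass of $w_i$ in the random array. We show that they are close to $I_{w_i}$ and $P_{w_i}$. A proper ancestor $v$ of $w_i$ has an active child, so Lemma 1(ii) gives $\min(x_v,y_v)\ge|I_v|R_v^{-2}$. In the array of $T$, the four numbers
$$u_v,\quad1-u_v,\quad1-u_{v0},\quad u_{v1}$$
are therefore at least $R_v^{-2}$. Each of them changes by at most $c_2R_v^{-3}$. The fractions of length and mass that $v$ passes to its children thus change by factors $1+O(c_2/R_v)$. By (B.5), for small $c_2$, the numbers $|I_i'|$ and $P_i'$ are within a factor two of $|I_{w_i}|$ and $P_{w_i}$.

We also have $|I_v|\le|I_{w_i}|\Psi_v/\Psi_{w_i}\le|I_{w_i}|R_v$. Hence the endpoints of $I_{w_i}$ move by at most $\sum_v|I_v|c_2R_v^{-3}\le c_2|I_{w_i}|$. In particular, $I_i'$ meets $B_i$. Finally, the random ratio at $w_i$ is within $c_2$ of $1/2$.

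**Step 5: cancelling the errors.** Put $\tilde e_i=D_2(G_{w_i}-\widetilde G_{w_i})$. This function is supported in $\bar I_i'$ and bounded by $C\rho_i\ell_i^2$. With $e_i=e1_{B_i}+\tilde e_i$, we have $D_2(G-T)=\sum_ie_i$ almost everywhere. If $k=2$, then (B.1) follows from (B.4), (B.7) and the equality of the means. Let $k\ge3$, and take $c_2\le\eta_k$.

Let $z_i$ be the right endpoint of $B_i$. For a large constant $a$, put $t_i=(S_iS_{i+1})^{-a}$ for $i<J$, and $t_J=\tau$. Condition on all ratios that are not strictly below some $w_i$. Reveal the remaining subtrees from left to right, and require at stage $i$ that
$$\Big|\int(y-z_i)^j(e_1+\dots+e_i)(y)\,dy\Big|\le t_i,\qquad0\le j\le k-3.\tag{B.8}$$

Suppose that the earlier stages have succeeded. Map $I_i'$ affinely onto $[0,1]$ and divide functions by $P_i'|I_i'|\asymp\Phi_{w_i}$. The moments of $\tilde e_i$ then become the vector $\xi$ of Lemma 4. By (B.3), (B.4) and (B.7), the moments of $e_1+\dots+e_{i-1}+e1_{B_i}$ become a vector of norm at most $Cc_1+S_i^{C-a}$. Here $C$ depends on neither $c_1$ nor $a$, so we can choose them to make this norm at most $\eta_k$.

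For (B.8) to hold, it suffices that $\xi$ cancel this vector to within $t_iS_i^{-C}$. By Lemma 4, this has conditional probability at least $(t_i/S_i)^C$. By (B.3), all stages succeed with probability at least $\tau^Ce^{-CK}$.

It remains to verify (B.1) on this event. We have $D_2(G-T)(K)=0$, and (B.8) with $i=J$ gives the other bounds at $K$. For $x\in B_l$,
$$(k-3)!\,D_k(G-T)(x)=\sum_i\int_{y<x}(x-y)^{k-3}e_i(y)\,dy.$$
Compare this sum with $\int(x-y)^{k-3}(e_1+\dots+e_{l-1})(y)\,dy$, which is at most $CS_l^{k-a}\le C$ in absolute value. Since $I_i'$ meets $B_i$, the two expressions differ only through $e_l$ and through the at most two functions $\tilde e_i$ with $x\in\bar I_i'$. Each of these terms contributes at most $C\rho_i\ell_i^k\le C$, with its own index $i$. This proves (B.1). $\square$

### B.2 Proof of Proposition 2

Let $\eta\le\eta_1/3$ be a small absolute constant, and put $\eta_0=\eta/12$ and $c_0=\eta/8$. Divide $W$ into $M=\lfloor\eta|W|/b\rfloor\ge8$ windows of equal length $\lambda$, so that $b\le\eta\lambda$.

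Suppose that the event in the statement occurs. By Markov's inequality, at least $M/2$ windows $Q$ have their concentric triple $3Q$ inside $W$ and satisfy $\int_{3Q}|\psi_b*G-\gamma|\le\eta\gamma\lambda$. For an interval $J\subset Q$, the mass $G(J)$ lies between the integrals of $\psi_b*G$ over $J$ shrunk by $b$ and over $J$ enlarged by $b$. Hence $|G(J)-\gamma|J||\le3\eta\gamma\lambda$. By Lemma 3, each such window contains a cell of length at least $\lambda/5$ whose ratio is within $3C_1\eta$ of $1/2$.

Call a non-root word *balanced* if $I_v\subset W$, $|I_v|\ge\lambda/5$ and $u_v\in[1/4,3/4]$. The nodes of balanced words are $\lambda/20$-separated, so there are at most $21M$ of them. Condition on $n$ and reveal the nodes one at a time, level by level. Given the past, and given that the next word is balanced, its ratio is within $3C_1\eta$ of $1/2$ with probability at most $24C_1\eta$. The event therefore has probability at most $2^{21M}(24C_1\eta)^{M/2}$. For small $\eta$ this is at most $e^{-M}\le e^{-c_0|W|/b}$. $\square$

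### B.3 Proof of Theorem 1

(i) By enlarging $C$, we may assume that $K=\varepsilon^{-1/s}\ge2$. Take an integer $k\ge\max(s,2)$ and apply Proposition 1 with $\tau=K^{-k}$. Put $\nu=G-G_0$. For smooth $g$, Taylor's formula gives
$$\int g\,d\nu=\sum_{j=1}^{k-1}(-1)^jg^{(j)}(1)\,D_{j+1}\nu(1)+(-1)^k\int_0^1g^{(k)}D_k\nu.$$
A function in the unit ball of $C^s$ is uniformly within $CK^{-s}$ of a smooth function whose first $k$ derivatives are bounded by $CK^{k-s}$. Hence the uniform SBA measure satisfies $\zeta_s(G,G_0)\le C\varepsilon$ with probability at least $e^{-CK}$.

By Lemma 2 and (A.1), the same holds for $G^{(n)}$, with $n=\lceil\log_2(1/\varepsilon)\rceil$, for any root within $\varepsilon$ of $m$. By (P2), $h_v(\theta)|I_v|/H_v(I_v)\ge e^{-C|I_v|}$ on $I_v$. The cell lengths at each level add up to one. Given the root, the density of the depth $n$ array relative to the uniform construction is thus at least $e^{-Cn}$. Part (i) now follows from (P1).

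(ii) By the Lebesgue differentiation theorem for measures, there are $\gamma>0$ and arbitrarily short intervals $W\subset(0,1)$ such that $\int_W|\psi_b*G_0-\gamma|\le\eta_0\gamma|W|/2$ for all small $b$. By (P2), a short enough $W$ satisfies the hypothesis of Proposition 2. Duality gives $\|\psi_b*(G-G_0)\|_1\le Cb^{-s}\zeta_s(G,G_0)$. Apply Proposition 2 with $b$ equal to a large constant multiple of $\varepsilon^{1/s}$. $\square$

## C Proofs for the Results of Section 3

Write $K=N^{1/(2\beta+1)}$ and $\varepsilon=\varepsilon_N=K^{-\beta}$, so that $N\varepsilon^2=K$. All estimates are uniform over $f_0\in\mathcal F$. Fix an even integer $k_0\ge\beta+2$. Let $\chi$ be a smooth, compactly supported function with integral one and vanishing moments of orders $1,\dots,k_0$, and put $\chi_h=\chi(\cdot/h)/h$.

The kernel $\kappa_{k,\sigma}(x)$ equals $\sigma^{-1}e^{-|x|/\sigma}$ times a polynomial in $|x|/\sigma$ with positive coefficients. Its derivatives of order less than $k$ are bounded by $C\sigma^{-k}$. Since $\kappa_{2,\sigma}''=\sigma^{-2}(\kappa_{2,\sigma}-\delta_0)$, its derivative of even order $j\le k$ is a measure with total variation at most $2^{j/2}\sigma^{-j}$.

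### C.1 Proof of Proposition 3

Call a quantity *negligible* if it is $O(N^{-a})$ for every $a$, and *polylogarithmic* if it is at most a fixed power of $\log N$. Write $f\approx f_0$ if, uniformly on $\mathbb R$,
$$|f(x)-f_0(x)|\le C\varepsilon\langle x\rangle^Cf_0(x)+\text{negligible}.$$
Put $\tau=\exp(-\log^2N)$, $R=(\log N)^{2L}$ and $\Theta_N=[-R,R]$. Outside $\Theta_N$, the density $f_0$ is negligible. Let $m$ be its mean.

Let $k$ be the even integer in $(\beta,\beta+2]$. For a large constant $\Lambda$, require that
$$\Lambda K^{(k-\beta)/2}\le\sigma^{-k/2}\le\Lambda K^{(k-\beta)/2}+1.$$
These values of $(k,\sigma)$ have prior probability at least $e^{-CK}$. Fix one of them, and drop the indices from $\kappa$ and $\mathcal L$.

There is $\varrho=(\log N)^{-C}$ such that, for $|x|\le2R$, the density $f_0$ varies by at most a factor two on $[x-\varrho,x+\varrho]$. Its $C^\beta$ norm on this interval is at most $C\langle x\rangle^{a_0}f_0(x)$, where $a_0=a_0(\beta,L)$. Since $\sigma$ is of the order of a negative power of $N$, both $\kappa$ and $\kappa^{(k)}$ have negligible mass outside $[-\varrho,\varrho]$. For each fixed $d\ge0$ it follows that
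$$\big\{(\kappa+\sigma^k|\kappa^{(k)}|)*(\langle\cdot\rangle^df_01_{\Theta_N})\big\}(x)\le C\langle x\rangle^df_0(x)+\text{negligible}.\tag{C.1}$$

**Step 1: a mixing density with mean $m$.** Let $\{\vartheta_j\}_{j\ge0}$ be a smooth dyadic partition of unity, with $\langle x\rangle\asymp2^j$ on the support of $\vartheta_j$. Put
$$q=\frac{a_0}{k-\beta},\qquad f_1=\sum_j\vartheta_j\cdot(\chi_{2^{jq}/K}*f_0).$$
For $|x|\le2R$ and $i\le k$, Taylor's formula gives
$$|f_1-f_0|\le C\varepsilon\langle x\rangle^{a_0+q\beta}f_0,\qquad|f_1^{(i)}|\le C\langle x\rangle^{a_0}(K\langle x\rangle^{-q})^{(i-\beta)_+}f_0.$$
Hence $\sigma^k|f_1^{(k)}|\le C\Lambda^{-2}f_0$. For $0<i<k$, the factor $\sigma^iK^{(i-\beta)_+}$ is bounded by a negative power of $N$, so $\sigma^i|f_1^{(i)}|=o(1)f_0$. For large $\Lambda$, the function $g=1_{\Theta_N}\mathcal Lf_1$ therefore lies between $2f_0/3$ and $3f_0/2$ on $\Theta_N$.

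Let $\vartheta$ be a smooth cutoff, with bounded derivatives, that equals one on $\Theta_N$ and vanishes outside $[-R-1,R+1]$. Then $g-\mathcal L(\vartheta f_1)$ is negligible and $\kappa*\mathcal L(\vartheta f_1)=\vartheta f_1$. Thus $\kappa*g\approx f_0$. Since $\mathcal L$ preserves the integral and the first moment, those of $g$ are $1+O(\varepsilon)$ and $m+O(\varepsilon)$.

The Gram matrix of $1$ and $x$ with respect to $g$ has a bounded inverse. We can therefore choose $\alpha_0,\alpha_1=O(\varepsilon)$ so that $T(dx)=(1+\alpha_0+\alpha_1x)g(x)\,dx$ has mass one and mean exactly $m$. For large $N$, its density is positive and at most $2f_0$ on $\Theta_N$. By (C.1), $\kappa*T\approx f_0$.

**Step 2: the uniform construction on $\Theta_N$.** Let $Z$ be a regular grid in $\Theta_N$ that contains $\pm R$ and has mesh between $\varrho/2$ and $\varrho$. By (A.2), the tree $\mathcal T=\mathcal T(Z,\tau)$ of $T$ has polylogarithmic size. We first keep the ratios of $T$ on $\mathcal T$ and on its leaves, and use independent uniform ratios strictly below the leaves.

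Leaves that meet $Z$ have $\Phi_v\le\tau$, so their total effect in $W_1$ is negligible. Every other leaf $v$ lies between two consecutive grid points. Apply Proposition 1 in its cell, with tolerance $\tau$ and
$$K_v=2+K|I_v|/\langle\mu_v\rangle^2.$$
Since $\sum_vK_v\le CK$ and $\log(1/\tau)$ is polylogarithmic, all the resulting events occur with probability at least $e^{-CK}$. On them, $\nu_v=G_v-T_v$ has negligible values $D_j\nu_v(b_v)$ for $2\le j\le k$, and
$$|D_k\nu_v(x)|\le CP_v|I_v|^{k-1}K_v^{-k}\le CK^{-k}\langle x\rangle^{2k}f_0(x),\qquad x\in I_v.$$
In the sense of distributions,
$$\nu_v=\partial^k(1_{I_v}D_k\nu_v)+\sum_{j=2}^kD_j\nu_v(b_v)\,\delta_{b_v}^{(j-1)}.$$
Sum over these leaves and convolve with $\kappa$. Because $\sigma^{-k}K^{-k}\le C\varepsilon$, the bound (C.1) gives $\kappa*G\approx f_0$. Here we also used that $\kappa$ has Lipschitz constant at most $C\sigma^{-2}$, so that negligible changes in $W_1$ preserve this relation.

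Now let the ratios at the children of members of $\mathcal T$ be random too, and require them to be within $\tau$ of those of $T$. Put $n=\lceil\log^2N\rceil$. Require also that the ratios at the extreme words $0^j$ and $1^j$, $1\le j\le n$, lie in $[\tau/2,1-\tau/2]$. The closed cells of these words meet $Z$, so they do not belong to the subtrees where Proposition 1 was applied.

These requirements involve polylogarithmically many ratios, each confined to a set of length at least $\tau/2$. They cost a factor $e^{-o(K)}$. By Lemma 2 and (A.1), we conclude that $\kappa*G^{(n)}\approx f_0$ on an event of probability at least $e^{-CK}$, for every root within $\tau$ of $m$.

**Step 3: passing to the prior on $\mathbb R$.** The measure $G^{(n)}$ depends only on the nodes of depth at most $n$. We compare their density under the DSBA prior with their density under the uniform construction on $\Theta_N$.

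By (P2), a non-extreme word contributes a factor at least $\exp(-A\langle R\rangle^A|I_v|)$, and the lengths of these cells add up to at most $2Rn$. An extreme word contributes at least $|I_v\cap\Theta_N|\inf_{\Theta_N}h_v$. On the event above, $|I_v\cap\Theta_N|\ge(\tau/2)^n$. The density ratio is therefore at least $e^{-o(K)}$.

The prior probability of the depth $n$ is at least $e^{-o(K)}$ by (P1). Under either specification, $H_\emptyset([m-\tau,m+\tau])\ge c\tau$. Thus, with prior probability at least $e^{-CK}$, the measure $G$ is supported in $\Theta_N$ and $f\approx f_0$.

**Step 4: the divergence.** Write the divergence as $\int\{f_0\log(f_0/f)-f_0+f\}$. On the set $\{f_0\ge N^{-4}\}\subset\Theta_N$ we have $f/f_0=1+O(\varepsilon\langle x\rangle^C)=1+o(1)$. This set contributes at most $C\varepsilon^2\int\langle x\rangle^{2C}f_0\le C\varepsilon^2$.

On its complement, both $f_0$ and $f$ are at most $CN^{-4}$ within $[-R-1,R+1]$. Outside that interval, the integrals of $f$ and $\langle x\rangle f_0$ are negligible. Since $G$ is supported in $\Theta_N$,
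$$\log(1/f(x))\le C(R+|x|)/\sigma\le CN(R+|x|).$$
The complement therefore contributes $O(N^{-2})=o(\varepsilon^2)$. $\square$

### C.2 Proof of Theorem 2

**Step 1: the denominator.** Let $Z_N=\int\prod_i(f/f_0)(Y_i)\,\Pi(df)$. Jensen's inequality and Proposition 3 give $\mathbb E\log Z_N\ge-CK$. Also $\mathbb E(\log Z_N)_+\le\mathbb EZ_N\le1$. Given $\delta>0$, Markov's inequality provides $D$ such that $Z_N\ge e^{-DK}$ with probability at least $1-\delta$.

We work on this event. By Fubini's theorem, a set of prior probability at most $Ce^{-(D+1)K}$ then has expected posterior probability tending to zero. In particular, we may restrict attention to
$$\sigma^{-k/2}\le(D+2)K.\tag{C.2}$$

**Step 2: tests.** Let $h\in\{2^{-j}/K:j\ge0\}$, and put $\epsilon_h=(Nh)^{-1/2}=2^{j/2}\varepsilon$. Let $\mathbb P_N$ be the empirical measure and $U_h=\|\chi_h*(\mathbb P_N-f_0)\|_1$.

Changing one observation changes $U_h$ by at most $2\|\chi\|_1/N$. By the bounded differences inequality (McDiarmid, 1989), $\mathbb P(|U_h-\mathbb EU_h|>t)\le2e^{-cNt^2}$ under every sampling density. Furthermore,
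$$\mathbb E_{f_0}U_h\le\epsilon_h\int\sqrt{(\chi^2)_h*f_0}\le C\epsilon_h,\qquad\mathbb E_fU_h\ge\|\chi_h*(f-f_0)\|_1.$$
The integral is bounded by the Cauchy–Schwarz inequality, since $f_0$ has a bounded second moment.

For large $M$, the test $\{U_h>M\epsilon_h/2\}$ thus has both error probabilities at most $2\exp(-cM^22^jK)$ against the alternative $\|\chi_h*(f-f_0)\|_1>M\epsilon_h$. Take $cM^2\ge D+1$ and sum over $j$. By Fubini's theorem and Step 1, we may restrict attention to densities $f$ with $\|\chi_h*(f-f_0)\|_1\le M\epsilon_h$ for every $h$ in the grid.

The local $C^\beta$ norms of $f_0$ have an integrable envelope, so $\|f_0-\chi_h*f_0\|_1\le Ch^\beta\le C\epsilon_h$. The bounds on the kernel give $\|f-\chi_h*f\|_1\le C(h/\sigma)^{\min(k,k_0)}$. For every $h$ in the grid, therefore,
$$\|f-f_0\|_1\le CM\epsilon_h+C(h/\sigma)^{\min(k,k_0)}.\tag{C.3}$$

If $k\ge k_0$, then $\sigma^{-k_0}\le\sigma^{-k}=O(K^2)$ by (C.2). Taking $h=1/K$ in (C.3) gives $\|f-f_0\|_1=O(\varepsilon)$.

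**Step 3: excluding small bandwidths.** Fix one of the finitely many values $k<k_0$. Let $h=2^{-j}/K$ be the largest grid value with $(h/\sigma)^k\le\epsilon_h$. By (C.3),
$$\|f-f_0\|_1\le CM\epsilon_h=CM2^{j/2}\varepsilon.\tag{C.4}$$
We show that the parameters satisfying (C.2) and (C.4) with $j>j_0$ have very small prior probability, when $j_0$ is a large constant.

Let $\mathcal K$ be the $L^1$-closure of the set of functions $\mathcal L_{k',\sigma'}g$ with $g\in\mathcal F$, $\sigma'\in[0,1]$ and $k'\in\{0,2,4,\dots\}$, $k'<\beta$. It contains $\mathcal F$, and its elements integrate to one. It is compact, by the Arzelà–Ascoli theorem and the tail bound. We claim that there are $\eta,c>0$ such that, for all small $b$,
$$\Pi\big(\operatorname{dist}_{L^1}(\psi_b*G,\mathcal K)\le\eta\big)\le e^{-c/b}.\tag{C.5}$$

Each $g\in\mathcal K$ has a Lebesgue point at which its value $\gamma$ is positive. Around that point, choose $W$ as in Proposition 2 with $\int_W|g-\gamma|\le\eta_0\gamma|W|/3$. Finitely many of the open balls with center $g$ and radius $\eta_0\gamma|W|/3$ cover $\mathcal K$. Let $\eta$ be the smallest of their radii. Then (C.5) follows from Proposition 2 and a union bound.

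Suppose now that $j\ge1$. The maximality of $h$ gives
$$(\sigma/h)^k\epsilon_h\le C.\tag{C.6}$$
By (C.2), $h/\sigma\le(D+2)2^{-j}$, and so $\epsilon_h\le C(D+2)^k2^{-jk}$. Put $b=\Lambda h$, for a new constant $\Lambda\ge1$. By (1), (C.4) and (C.6),
$$\begin{aligned}\|\psi_b*G-\mathcal L_{k,\sigma}(\psi_b*f_0)\|_1&\le\|\mathcal L_{k,\sigma}\psi_b\|_1\,\|f-f_0\|_1\\&\le CM\{1+(\sigma/b)^k\}\epsilon_h\le CM(\epsilon_h+\Lambda^{-k}).\end{aligned}$$

It remains to compare $\mathcal L_{k,\sigma}(\psi_b*f_0)$ with $\mathcal K$. If $k<\beta$, then $\mathcal L_{k,\sigma}f_0\in\mathcal K$. By compactness, convolution with $\psi_b$ changes it by $o(1)$ in $L^1$, uniformly as $b\to0$.

If $k\ge\beta$, then (C.6) and $h^\beta\le\varepsilon$ give $\sigma^k\le C2^{-j/2}h^{k-\beta}$. Hence
$$\|\mathcal L_{k,\sigma}(\psi_b*f_0)-\psi_b*f_0\|_1\le C\sum_{i=2}^k\sigma^ih^{-(i-\beta)_+}\le C2^{-j/k},$$
while $\psi_b*f_0$ is within $o(1)$ of $f_0\in\mathcal K$.

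Choose first $\Lambda$ and then $j_0$ large. In both cases, for large $N$ and all $j>j_0$, we obtain
$$\operatorname{dist}_{L^1}(\psi_b*G,\mathcal K)\le\eta,\qquad b=\Lambda2^{-j}/K.$$
For given $j$, this is an event about $G$ alone. By (C.5), the parameters under consideration have prior probability at most
$$\sum_{j>j_0}\exp(-c2^jK/\Lambda)\le e^{-(D+1)K},$$
after increasing $j_0$ if necessary. By Step 1 they may be discarded. The remaining parameters satisfy $\|f-f_0\|_1\le CM2^{j_0/2}\varepsilon$.

We have shown that for each $\delta>0$ there is a constant $M_\delta$ with
$$\limsup_{N\to\infty}\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\Pi\big(\|f-f_0\|_1>M_\delta\varepsilon_N\mid Y_1,\dots,Y_N\big)\le\delta.$$
This proves the theorem. $\square$
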